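\documentclass[11pt]{amsart}
\usepackage{amsfonts,a4wide}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\QI}{\mathbb{Q}(\ii)}
\newcommand{\Proj}{\mathbb{P}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\cDisc}{\overline{\mathbb{D}}}
\newcommand{\AER}{\forall\exists\mathbb{R}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\title[Hyperstability of matrix polynomials]{Hyperstability of Matrix Polynomials: Universality and $\forall\exists\mathbb{R}$-Completeness}
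\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A matrix polynomial $P(\lambda)$ is hyperstable with respect to a set $D$, in the sense of Szyma\'nski and Wojtylak, if for every $x\neq0$ there is $y$ such that $y^*P(\lambda)x$ has no zeros in $D$. It is shown that, for an open or closed disc or half-plane with rational parameters, deciding hyperstability is complete for $\AER$, the second level of the real polynomial hierarchy. This holds even for polynomials whose polarization is stable. For a closed disc, the sets of directions $x$ at which hyperstability fails are, up to a linear embedding, exactly the closed semialgebraic subsets of complex projective spaces. On the positive side, the decision problem is solvable in polynomial time if the size $n$ or the degree $d$ is fixed. For discs and half-planes and $n\geq 2d-2$, hyperstability is generically equivalent to stability of the polarization.
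\end{abstract}

\maketitle

\begin{footnotesize}
\noindent\textbf{Keywords}: matrix polynomial, hyperstability, polarization operator, semialgebraic set, theory of the reals.

\noindent\textbf{MSC2020}: 15A22, 15A18, 30C15, 14P10, 68Q17
\end{footnotesize}

\section{Introduction}

Let $P(\lambda)=\lambda^dA_d+\dots+\lambda A_1+A_0$ have coefficients in $\Comp^{n,n}$. One calls $P(\lambda)$ \emph{stable} with respect to $D\subseteq\Comp$ if $P(\mu)$ is invertible for all $\mu\in D$. Basic theorems on zeros of scalar polynomials fail for this notion. Szyma\'nski and Wojtylak \cite{SW} recovered several of them under the stronger condition
\begin{equation}\label{HSC}
\forall\, x\in\Comp^n\setminus\{0\}\quad \exists\, y\in\Comp^n\quad\forall\,\mu\in D:\qquad y^*P(\mu)x\neq0,
\end{equation}
which they named \emph{hyperstability}. They proved hyperstable versions of the Gauss--Lucas and Grace--Walsh--Szeg\H{o} theorems. In particular, if $D$ is a disc or a half-plane, then \eqref{HSC} implies that the polarization $(T_dP)(z_1,\dots,z_d)$ is stable with respect to $D^d$. For later work on the notion see \cite{BHJ,PSW}.

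To apply these theorems one has to recognise hyperstable polynomials. The criteria of \cite{SW} do so by removing the quantifier $\exists y$ from \eqref{HSC} in special situations. Hyperstability holds if the numerical range avoids $D$, and for pencils it is the same as stability. For quadratic and certain cubic polynomials it follows from stability of an auxiliary polynomial in two variables, such as $z_1^2A_2+z_2A_1+A_0$, see \cite[Theorems 5.2 and 5.3]{SW}. This raises the question whether the alternation of quantifiers can be removed in general, so that hyperstability becomes ordinary stability of a suitable multivariate polynomial. We answer it by determining the exact complexity of \eqref{HSC}.

The main result, Theorem~\ref{complete}, says that \emph{deciding hyperstability is $\AER$-complete}. Here $D$ is any fixed open or closed disc or half-plane with rational parameters, and $n$ and $d$ are part of the input. Thus every sentence $\forall X\,\exists Y\,\Psi(X,Y)$ about real numbers, with $\Psi$ built from polynomial inequalities with integer coefficients, can be rewritten in polynomial time as hyperstability of one matrix polynomial. Neither the eigenvalues nor the polarization are responsible for this. For the right half-plane we may take the polynomial real and monic, with stable polarization and with $-1$ as its only eigenvalue. By contrast, stability is decidable in polynomial time, while multivariate stability and the numerical range condition lie in the first level $\forall\Real$ of the hierarchy. Hence hyperstability has no efficient reduction to multivariate stability unless $\AER=\forall\Real$ (Corollary~\ref{collapse}).

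The second result describes how \eqref{HSC} can fail. Call $x\ne0$ \emph{exceptional} if no suitable $y$ exists. For a closed disc the exceptional directions form a closed semialgebraic subset of the projective space. Theorem~\ref{universal} shows that \emph{every} closed semialgebraic subset of $\Proj^{m-1}$, placed in a coordinate subspace of some $\Proj^{n-1}$, arises in this way.

Finally, we examine which criteria remain possible. For $n\geq2d-2$, stability of $T_dP$ characterises hyperstability outside a proper algebraic set (Theorem~\ref{generic}). For a closed disc and a suitable fixed degree, no bounded number of determinantal criteria, of the type used in \cite{SW}, characterises it for all sizes (Theorem~\ref{nocriterion}). This needs no assumption from complexity theory. If either $n$ or $d$ is fixed, the decision problem is solvable in polynomial time (Proposition~\ref{fixed}).

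Let us comment on related work. For one fixed $x$, condition \eqref{HSC} asks whether a linear space of scalar polynomials has a stable member. Over the reals this is the static output feedback problem with a single input or output. Its complexity was left open in \cite{BT}, and it was recently shown to be NP-hard by L\"ofberg \cite{Lof} and by Ahmadi, Chaudhry, Narang and Tang \cite{ACNT}, see also \cite{Liu}. As in \cite{Lof}, we place separate constraints at separate points of the boundary of $D$. Those results do not by themselves give a lower bound for hyperstability, which concerns a \emph{square} matrix polynomial and \emph{all} vectors $x$. We know of no earlier lower bound for it. Hardness of multivariate scalar stability is studied in \cite{BDJ,Chin}. Known complete problems at the second level include the Hausdorff distance of semialgebraic sets \cite{JKM} and the compact escape problem \cite{DLNOW}. Our reduction starts from a normal form of Schaefer and \v{S}tefankovi\v{c} \cite{SS}. It encodes multiplication by similar triangles, an idea that goes back to von Staudt and underlies Mn\"ev's universality theorem \cite{Mnev}.

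Section~\ref{sPrel} fixes notation and states the results that we quote. In Section~\ref{sCompl} we complete certain rectangular matrix polynomials to square ones without creating new exceptional vectors. Section~\ref{sBound} gives nearly matching necessary and sufficient conditions for stability of a scalar polynomial in terms of boundary data. These tools are combined in Section~\ref{sReal}, and the two main theorems are deduced in Section~\ref{sMain}. Section~\ref{sCrit} deals with criteria.

\section{Preliminaries}\label{sPrel}

The open unit disc is denoted by $\Disc$, and the space of scalar polynomials of degree at most $d$ by $\Comp_d[\lambda]$. For a scalar polynomial $p$ we write $\norm p$ for the sum of the moduli of its coefficients. This norm is submultiplicative, and $|p|\leq\norm p$ on $\cDisc$. A scalar or square matrix polynomial, in one or several variables, is \emph{stable} with respect to a nonempty set if its values on this set are invertible.

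\begin{definition}\rm
For a possibly rectangular matrix polynomial $P(\lambda)$ and a vector $x$, let $L_P(x)$ be the linear span of the entries of $P(\lambda)x$, that is, the space of all polynomials $y^*P(\lambda)x$. A vector $x\neq0$ is \emph{exceptional for $P$ with respect to $D$} if no member of $L_P(x)$ is stable with respect to $D$. A square $P(\lambda)$ is \emph{hyperstable with respect to $D$} if it has no exceptional vectors.
\end{definition}

An exceptional vector remains exceptional when $D$ is enlarged. We denote by $\mathcal E(P,D)$ the set of exceptional directions in the complex projective space $\Proj^{n-1}$. A subset of $\Proj^{n-1}$ is called semialgebraic if its preimage in $\Comp^n=\Real^{2n}$ is semialgebraic.

The \emph{polarization operator} $T_d$ is the linear map on $\Comp_d[\lambda]$ given by
\begin{equation}\label{Tdef}
(T_d\lambda^k)(z)=\binom dk^{-1}\sum_{S\subseteq\{1,\dots,d\},\ |S|=k}z_S,\qquad z_S=\prod_{j\in S}z_j .
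\end{equation}
It acts entrywise on matrix polynomials. The polynomial $T_dP$ is the only symmetric multi-affine polynomial with $(T_dP)(\lambda,\dots,\lambda)=P(\lambda)$.

Let $D$ be an open or closed disc or half-plane. Let $\varphi=\varphi_1/\varphi_0$, with $\varphi_0,\varphi_1\in\Comp_1[\lambda]$, be a M\"obius map of the interior of $D$ onto $\Disc$. Then $\varphi_0$ has no zero in $\overline D$, and $\Disc\subseteq\varphi(D)\subseteq\varphi(\overline D)\subseteq\cDisc$. We say that $D$ has \emph{rational parameters} if $\varphi_0,\varphi_1$ can be chosen with coefficients in $\QI$. This covers the unit disc and the four coordinate half-planes.

\begin{lemma}\label{moebius}
Let $P(\lambda)$ have degree $d$, let $\det P\equiv1$, and put $P^\varphi(\lambda)=\varphi_0(\lambda)^dP(\varphi(\lambda))$. Then $P^\varphi$ has degree $d$ and $\mathcal E(P^\varphi,D)=\mathcal E(P,\varphi(D))$. If $T_dP$ is stable with respect to $\cDisc^d$, then $T_dP^\varphi$ is stable with respect to $\overline D^d$.
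\end{lemma}

\begin{proof}
The coefficient of $\lambda^d$ in $P^\varphi$ is a nonzero multiple of $A_d$ if $\varphi(\infty)=\infty$, and of $P(\varphi(\infty))$ otherwise. The equality of exceptional sets holds because $\varphi_0$ has no zero in $D$. The last claim follows from
$$
(T_dP^\varphi)(z)=\varphi_0(z_1)\cdots\varphi_0(z_d)\,(T_dP)(\varphi(z_1),\dots,\varphi(z_d)),
$$
where both sides are symmetric and multi-affine and agree on the diagonal.
\end{proof}

All complexity statements refer to the Turing model. A matrix polynomial is given by the full list $A_0,\dots,A_d$, with entries in $\QI$. The class $\AER$ consists of the problems that reduce in polynomial time to the truth of sentences $\forall X\in\Real^k\,\exists Y\in\Real^l\,\Psi(X,Y)$, where $\Psi$ is a Boolean combination of polynomial inequalities with integer coefficients. Omitting the block $\exists Y$ gives the class $\forall\Real$. The class $\AER$ contains $\Pi_2^p$, and hence NP and coNP. For a real polynomial $g$ in $2k$ variables put
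$$
\mu(g)=\min_{\alpha\in[0,1]^k}\ \max_{\beta\in[0,1]^k}g(\alpha,\beta).
$$
We use the following known facts.

\begin{theorem}\label{quoted}
\begin{enumerate}[\rm (i)]
\item\label{qSS} There is an integer $\kappa\geq1$ such that deciding whether $\mu(g)>0$, for integer polynomials $g$ of degree at most $\kappa$, is $\AER$-complete.
\item\label{qgap} There is a polynomial $q$ such that, for $g$ as in \eqref{qSS} of encoding length $b$, the inequality $\mu(g)>0$ implies $\mu(g)\geq2^{-2^{q(b)}}$.
\item\label{qfix} Prenex sentences over the reals with a fixed number of variables can be decided in time polynomial in their length and in the degrees of the polynomials involved.
\end{enumerate}
\end{theorem}

Part \eqref{qSS} is the bounded, closed, strict normal form of \cite[Corollary 1.3 and Section 2.3]{SS}. Part \eqref{qfix} follows from \cite[Theorem 14.14]{BPR}. For \eqref{qgap}, eliminate the two blocks of quantifiers from the formula expressing $t\leq\mu(g)$. By \cite[Theorem 14.16]{BPR}, the endpoint $\mu(g)$ is a root of a nonzero integer polynomial whose coefficients have $2^{b^{O(1)}}$ bits, and Cauchy's bound for nonzero roots applies.

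\section{Completing rectangular matrix polynomials via the polarization operator}\label{sCompl}

In this section we pass from rectangular to square matrix polynomials. The new columns bring new vectors $x$, and none of them may be exceptional. We achieve this by making their spaces $L_P(x)$ large. The first lemma rests on the elementary converse of Grace's theorem, which also expresses linear convexity of the symmetrized polydisc, cf.\ \cite{NPZ}.

\begin{lemma}\label{large}
Let $P(\lambda)$ be square of degree at most $d$, where $d\geq 1$, and let $T_dP$ be stable with respect to $D^d$. If $\dim L_P(x)\geq d$, then $x$ is not exceptional with respect to $D$.
\end{lemma}

\begin{proof}
If $1\in L_P(x)$, we are done. Otherwise $L_P(x)$ is the kernel of a functional $c$ on $\Comp_d[\lambda]$ with $c(1)=1$. The elementary symmetric functions of $z\in\Comp^d$ can take arbitrary prescribed values, so there is $z$ with $c(p)=(T_dp)(z)$ for all $p$. Then $(T_dP)(z)x=0$, and hence $z_j\notin D$ for some $j$. The polynomial $p=(\lambda-z_j)^d$ is stable with respect to $D$. It lies in $L_P(x)$, since $c(p)=\prod_k(z_k-z_j)=0$.
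\end{proof}

Next, a polarization of high order is almost multiplicative. The proof is the usual comparison of sampling with and without replacement, cf.\ \cite{DF}.

\begin{lemma}\label{mult}
If $p,q\in\Comp_e[\lambda]$, $d\geq2e\geq2$ and $z\in\cDisc^d$, then
$$
|(T_d(pq))(z)-(T_dp)(z)\,(T_dq)(z)|\leq\frac{2e^2}{d}\norm p\norm q .
$$
\end{lemma}

\begin{proof}
By bilinearity we may take $p=\lambda^k$ and $q=\lambda^l$. Let $S,S'$ be independent, uniformly distributed subsets of $\{1,\dots,d\}$ of sizes $k$ and $l$. By \eqref{Tdef}, the expectation of $z_Sz_{S'}$ is $(T_dp)(z)(T_dq)(z)$. Its conditional expectation given $S\cap S'=\emptyset$ is $(T_d(pq))(z)$. The claim follows, because $|z_Sz_{S'}|\leq1$ and the probability of $S\cap S'\neq\emptyset$ is at most $kl/d$.
\end{proof}

\begin{proposition}\label{completion}
Let $J\geq1$ and $e=2J+1$. Let $G(\lambda)$ be a $b\times m$ matrix polynomial of degree at most $e$, and let $f\in\Comp_e[\lambda]$ satisfy $\norm{f-(1-\lambda^J)}\leq1/12$. Assume that
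$$
f,\ \lambda^e\in L_G(u)\qquad\text{for all }u\in\Comp^m\setminus\{0\}.
$$
Then there is a square matrix polynomial $P(\lambda)$ of degree $d=40e^2$ such that
\begin{enumerate}[\rm (i)]
\item $\det P\equiv1$ and $T_dP$ is stable with respect to $\cDisc^d$;
\item no vector outside $\Comp^m\times\{0\}$ is exceptional with respect to $\cDisc$;
\item $L_P(u,0)=L_G(u)$ for all $u\in\Comp^m\setminus\{0\}$.
\end{enumerate}
If $G$ and $f$ have coefficients in $\QI$, then so has $P$, and it can be computed in polynomial time.
\end{proposition}

\begin{proof}
In the normed algebra $\Comp[\lambda]/(\lambda^e)$ the element $1-\lambda^J$ has the inverse $1+\lambda^J+\lambda^{2J}$, of norm $3$. By the Neumann series, $f$ has an inverse of norm at most $3/(1-3/12)=4$. Thus there are $g,h\in\Comp_{e-1}[\lambda]$ with
$$
fg+\lambda^eh=1,\qquad \norm f\norm g\leq9,\qquad\norm h=\norm{fg}-1\leq8 .
$$
They are found by solving a triangular linear system. Put $k=m+b$ and $E=[\,0\ \ I_k\,]\in\Comp^{k,m+k}$, and define
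$$
Q=\begin{bmatrix} fI_m&-hI_m&0\\ \lambda^eI_m&gI_m&0\\ G&0&I_b\end{bmatrix},\qquad
P=\begin{bmatrix} Q&&&\\ -\lambda E&I_k&&\\ \vdots&&\ddots&\\ -\lambda^dE&&&I_k\end{bmatrix}.
$$
Then $\det P=(fg+\lambda^eh)^m=1$ and
$$
\det T_dP=\bigl(T_df\cdot T_dg+T_d\lambda^e\cdot T_dh\bigr)^m .
$$
By Lemma~\ref{mult}, on $\cDisc^d$ the expression in brackets differs from $T_d(fg+\lambda^eh)=1$ by at most $34e^2/d<1$. This proves (i).

Write $x=(u,x_0,x_1,\dots,x_d)$ with $u\in\Comp^m$ and $x_j\in\Comp^k$. The last $d$ blocks of $P(\lambda)x$ are $x_j-\lambda^jx_0$. If $x_0\neq0$, then $L_P(x)$ contains polynomials of each of the degrees $1,\dots,d$, and $x$ is not exceptional by Lemma~\ref{large}. If $x_0=0$ and some $x_j\neq0$, then $1\in L_P(x)$. This proves (ii). Finally, for $u\neq0$ the space $L_P(u,0)$ is spanned by $f$, $\lambda^e$ and $L_G(u)$, which gives (iii).
\end{proof}

\section{Stability of scalar polynomials via boundary interpolation}\label{sBound}

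Here we show that stability of a single scalar polynomial can impose $J$ independent sesquilinear inequalities. Let $J$ be a positive multiple of $4$, and let $e=2J+1$.

Choose points $a_1,\dots,a_J\in\QI$ on the unit circle, one within distance $8^{-J}$ of each $J$-th root of unity. We require that this set is invariant under multiplication by $\ii$ and that $a_j=\ii^j$ for $j=1,\dots,4$. Such points are found in time polynomial in $J$ by using the parametrisation $(1+\ii t)/(1-\ii t)$ in the first quadrant. Their mutual distances are at least $2/J$. Put
$$
p_0(\lambda)=\prod_{j=1}^J\Bigl(1-\frac\lambda{a_j}\Bigr),\qquad
\gamma_j=-a_jp_0'(a_j)=\prod_{k\neq j}\Bigl(1-\frac{a_j}{a_k}\Bigr),\qquad
\theta_j=\frac{\gamma_1a_j^e}{\gamma_j}.
$$
Replacing the points $a_j$ by the roots of unity one at a time, we get
\begin{equation}\label{p0}
\norm{p_0-(1-\lambda^J)}\leq J\,2^{J-1}8^{-J}\leq 1/128 .
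\end{equation}
By symmetry $\gamma_1=\dots=\gamma_4$. Since $e\equiv1 \pmod 4$, it follows that
\begin{equation}\label{theta}
\theta_j=\ii^j,\qquad j=1,\dots,4.
\end{equation}
Define linear functionals on $\Comp_e[\lambda]$ by
$$
r_j(p)=\frac{p(a_j)}{\gamma_j},\qquad s_j(p)=\frac{e\,p(a_j)-a_jp'(a_j)}{\gamma_j},\qquad j=1,\dots,J.
$$
They satisfy
\begin{equation}\label{values}
r_j(p_0)=0,\quad s_j(p_0)=1,\qquad r_j(\gamma_1\lambda^e)=\theta_j,\quad s_j(\gamma_1\lambda^e)=0.
\end{equation}

By Hermite interpolation, $p\mapsto(p(0),r(p),s(p))$ is an isomorphism of $\Comp_{2J}[\lambda]$ onto $\Comp\times\Comp^J\times\Comp^J$. Let $H$ be its inverse, so that $p_0=H(1,0,\mathbf 1)$ with $\mathbf 1=(1,\dots,1)$. The matrix of $H$ is computed in time polynomial in $J$ by inverting a matrix over $\QI$. Hence we can also compute in polynomial time an integer $M\geq J^J$ with
\begin{equation}\label{Hbound}
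\norm{H(0,r,s)}\leq M\max_j\,\max(|r_j|,|s_j|),\qquad r,s\in\Comp^J .
\end{equation}
As $J\geq4$ and $(2/J)^{J-1}\leq|\gamma_j|\leq2^{J-1}$, we have
$$
M\geq\max(256,e^2),\qquad|\gamma_j|\geq1/M,\qquad|\theta_j|\leq M .
$$
We put $C=M^5$.

The necessary condition is a classical inequality for the polar derivative, cf.\ \cite{RS}.

\begin{lemma}\label{necessary}
If $p\in\Comp_e[\lambda]$ is stable with respect to $\Disc$, then $\re\bigl(s_j(p)\overline{r_j(p)}\bigr)\geq|r_j(p)|^2$ for all $j$.
\end{lemma}

\begin{proof}
We may assume that $p(a_j)\neq0$. Write $p=p(0)\prod_{k=1}^e(1-b_k\lambda)$ with $|b_k|\leq1$. Then $s_j(p)/r_j(p)=\sum_{k=1}^e(1-b_ka_j)^{-1}$, and every summand has real part at least $1/2$.
\end{proof}

For $s$ near $\mathbf 1$ the same inequalities, with a larger constant, are sufficient. It is essential below that no positive lower bound on the numbers $|r_j|$, or on their ratios, is required.

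\begin{lemma}\label{sufficient}
Let $r,s\in\Comp^J$ satisfy
\begin{equation}\label{suff}
|s_j-1|\leq1/C,\qquad\re(s_j\overline{r_j})>C|r_j|^2,\qquad j=1,\dots,J.
\end{equation}
Then $p=H(1,r,s)$ is stable with respect to $\cDisc$.
\end{lemma}

\begin{proof}
By \eqref{suff} we have $3/4\leq|s_j|\leq2$ and $0<|r_j|\leq2/C$. Hence $\norm{p-p_0}\leq2M/C$ by \eqref{Hbound}, and $\norm p\leq3$ by \eqref{p0}.

Suppose that $p(\mu)=0$ with $|\mu|\leq1$. Let $a_j$ be a node nearest to $\mu$, and write $\mu=a_j(1+\zeta)$. Then $\re\zeta\leq0$. The other nodes are at distance at least $1/J$ from $\mu$, so $|\zeta|/M\leq|p_0(\mu)|\leq2M/C$. Thus $|\zeta|\leq2M^2/C$.

On $\cDisc$ we have $|p''|\leq3e^2\leq3M$. Taylor's formula at $a_j$, divided by $\gamma_j$, therefore gives $|r_j+(er_j-s_j)\zeta|\leq2M^2|\zeta|^2$. Consequently
\begin{equation}\label{taylor}
|r_j-s_j\zeta|\leq e|r_j||\zeta|+2M^2|\zeta|^2 .
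\end{equation}
Both $e|r_j|$ and $2M^2|\zeta|$ are at most $1/8$. Hence $\frac34|\zeta|\leq|r_j|+\frac14|\zeta|$, that is, $|\zeta|\leq2|r_j|$. Inserting this in \eqref{taylor}, we obtain $|r_j-s_j\zeta|\leq9M^2|r_j|^2$. Therefore
$$
|s_j|^2\re\zeta\geq\re(\overline{s_j}r_j)-18M^2|r_j|^2>(C-18M^2)|r_j|^2>0,
$$
a contradiction.
\end{proof}

\section{Polynomial inequalities and exceptional vectors}\label{sReal}

We now come to the central construction. Let $m\geq1$, and let $F$ be a real polynomial in $X=(X_1,\dots,X_l)$, where $l\geq2m$. Write
$$
\hat X=(X_1+\ii X_{m+1},\dots,X_m+\ii X_{2m})\in\Comp^m,
$$
and for $u\in\Comp^m\setminus\{0\}$ put
$$
F^\sharp(u)=\max\{F(X):X\in[-1,1]^l,\ \hat X\in\Comp u\}.
$$
The theorem below expresses the sign of $F^\sharp(u)$ by hyperstability in the direction $(u,0)$. The polynomial $P_1$ does so exactly for the closed disc. The polynomial $P_2$ works also for the open disc, at the price of a doubly exponentially small gap.

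\begin{theorem}\label{realisation}
For every $F$ as above and every integer $K\geq0$ there are square matrix polynomials $P_1(\lambda)$ and $P_2(\lambda)$ with the following properties.
\begin{enumerate}[\rm (a)]
\item\label{ra} If $P\in\{P_1,P_2\}$ and $d=\deg P$, then $\det P\equiv1$, the polarization $T_dP$ is stable with respect to $\cDisc^d$, and no vector outside $\Comp^m\times\{0\}$ is exceptional with respect to $\cDisc$.
\item\label{rb} If $F^\sharp(u)>0$, then $(u,0)$ is not exceptional for $P_1$ with respect to $\cDisc$. If $F^\sharp(u)\leq0$, then it is exceptional for $P_1$ with respect to $\Disc\cup\{\ii\}$.
\item\label{rc} If $F^\sharp(u)\geq2^{-2^K}$, then $(u,0)$ is not exceptional for $P_2$ with respect to $\cDisc$. If $F^\sharp(u)\leq0$, then it is exceptional for $P_2$ with respect to $\Disc$.
\item\label{rd} If $F$ has integer coefficients, then $P_1$ and $P_2$ have coefficients in $\QI$ and can be computed in time polynomial in $K$, $l$, $\deg F$ and the encoding length of $F$.
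\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the construction.} Extend $X_0=1,X_1,\dots,X_l$ to a list of monomials $X_0,\dots,X_N$ such that $F=\sum_{k=0}^Nc_kX_k$ and, for every $k>l$,
$$
X_k=X_{k'}X_{k''}\qquad\text{with some }1\leq k'<k,\quad1\leq k''\leq l .
$$
Each monomial of $F$ requires at most $\deg F$ new members of the list. Let $\Gamma=1+\lceil\sum_k|c_k|\rceil$.

We use independent complex parameters
$$
\nu,\quad\eta,\quad w_0,\dots,w_N,\quad v_0,\quad v_{l+1},\dots,v_N,
$$
and, for $P_2$ only, further parameters $t_1,\dots,t_K$. The $w_k$ will be approximately proportional to the monomials $X_k$, and $\eta$ will bound the errors. Consider the following list of pairs $(\rho,\sigma)$ of linear forms in the parameters, in which both signs are always taken:
\begin{align*}
&\text{(L1)}&&(\eta,\ v_0)\ \text{four times},\qquad(\eta\pm\ii\eta,\ v_0);\\
&\text{(L2)}&&(\eta\pm\ii w_k,\ v_0),\qquad(\eta+w_0\pm w_k,\ v_0),&&0\leq k\leq N;\\
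&\text{(L3)}&&\bigl(\eta\pm\ii(w_0+\ii w_{k''}/C),\ v_0+v_k\bigr),\\
&&&\bigl(\eta\pm\ii(w_{k'}+\ii w_k/C),\ v_0+v_k\bigr),&&l<k\leq N;\\
&\text{(L4)}&&\bigl(\textstyle\sum_kc_kw_k-R\eta,\ v_0\bigr);\\
&\text{(L5)}&&(t_{k+1}\pm\ii t_k,\ v_0)\quad\text{(for $P_2$ only)},&&0\leq k\leq K.
\end{align*}
In (L5) the symbols $t_0$ and $t_{K+1}$ stand for the forms
$$
t_0=\frac{v_0}{6C},\qquad t_{K+1}=4R^2\eta .
$$
Add at most three copies of $(\eta,v_0)$ so that the number $J$ of pairs is divisible by $4$. This number does not depend on the constants $C$ and $R$. Take $e,\gamma_j,\theta_j,H,M,C$ from Section~\ref{sBound} for this $J$, and put
$$
R=110\,MC(N+1)\Gamma^2 .
$$
Number the pairs as $(\rho_j,\sigma_j)$, $j=1,\dots,J$, starting with four copies of $(\eta,v_0)$. The polynomial
\begin{equation}\label{pdef}
p=H(v_0,\rho,\sigma)+\nu\gamma_1\lambda^e\in\Comp_e[\lambda]
\end{equation}
depends linearly on the parameters. By \eqref{values},
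\begin{equation}\label{data}
p(0)=v_0,\qquad r_j(p)=\rho_j+\theta_j\nu,\qquad s_j(p)=\sigma_j .
\end{equation}
For $u\in\Comp^m$ let $V_u$ be the space of all polynomials \eqref{pdef} whose parameters satisfy
$$
\hat w:=(w_1+\ii w_{m+1},\dots,w_m+\ii w_{2m})\in\Comp u .
$$

Let $f_1,\dots,f_b$ be a basis of $V_0$. For $j=1,\dots,m$ let $q_j$ be the polynomial \eqref{pdef} with $w_j=1$ and all other parameters zero. Then $V_u=V_0+\Comp\sum_ju_jq_j$. Stack the blocks $f_1I_m,\dots,f_bI_m$ and the row $[q_1\ \cdots\ q_m]$ into a matrix polynomial $G$. It satisfies $L_G(u)=V_u$ for all $u\neq0$.

The space $V_0$ contains $\lambda^e$. It also contains the polynomial $f$ obtained from $v_0=1$ with all other parameters zero. For this choice $\sigma=\mathbf 1$ and $|\rho_j|\leq1/(6C)$. Thus \eqref{p0} and \eqref{Hbound} give
$$
\norm{f-(1-\lambda^J)}\leq\frac1{128}+\frac M{6C}\leq\frac1{12}.
$$
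Proposition~\ref{completion}, applied without and with (L5), yields $P_1$ and $P_2$. Each satisfies $L_P(u,0)=V_u$ for its own spaces $V_u$, and \eqref{ra} holds. All steps consist of linear algebra on data of polynomial size, so \eqref{rd} holds as well.

\medskip
\emph{Step 2: a positive value of $F$ gives a stable member of $V_u$.} Let $X\in[-1,1]^l$ satisfy $\hat X\in\Comp u$ and $\varepsilon:=F(X)=F^\sharp(u)>0$. Note that $\varepsilon\leq\Gamma$. Take any real $\eta$ with
\begin{equation}\label{etarange}
0<\eta<\frac{\varepsilon^2}{10CR^2},
\end{equation}
and define $\tau>0$ by $\eta=10C\tau^2$. Then $\tau<\varepsilon/(10CR)$, and in particular $\eta\leq\tau$. Put
$$
\nu=0,\qquad v_0=1,\qquad w_k=\tau X_k\quad(0\leq k\leq N),\qquad v_k=\ii X_{k''}/C\quad(l<k\leq N).
$$
Then $\hat w\in\Comp u$ and $|\sigma_j-1|\leq1/C$. By Lemma~\ref{sufficient} it remains to verify that $\re(\sigma\overline\rho)>C|\rho|^2$ for every pair.

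For a pair in (L3) we have $\sigma=1+\ii X_{k''}/C$ and
$$
w_0+\ii w_{k''}/C=\tau\sigma,\qquad w_{k'}+\ii w_k/C=\tau X_{k'}\sigma ,
$$
so $\re(\sigma\overline\rho)=\eta$. It follows that all pairs in (L1)--(L3), and the added copies, satisfy $\re(\sigma\overline\rho)\geq\eta=10C\tau^2$ and $|\rho|\leq3\tau$, as required. In (L4) we have $\sigma=1$ and $\rho=\tau(\varepsilon-10CR\tau)$. Hence $0<\rho<\tau\varepsilon<\Gamma^2/(10CR)<1/C$, and $\rho>C\rho^2$. This proves the first assertion of \eqref{rb}.

For $P_2$ assume that $\varepsilon\geq2^{-2^K}$. Choose $\eta=2^{-2^{K+1}}/(12CR^2)$, which satisfies \eqref{etarange}, and put $t_k=2^{-2^k}/(3C)$. This formula agrees with the definitions of $t_0$ and $t_{K+1}$. The pairs in (L5) then satisfy
$$
\re(\sigma\overline\rho)=t_{k+1}=3Ct_k^2>C(t_{k+1}^2+t_k^2)=C|\rho|^2 .
$$
This proves the first assertion of \eqref{rc}.

\medskip
\emph{Step 3: a stable member of $V_u$ gives a positive value of $F$.} Let $p\in V_u$ be stable with respect to $\Disc\cup\{\ii\}$ in the case of $P_1$, or with respect to $\Disc$ in the case of $P_2$. We must show that $F^\sharp(u)>0$. Since $v_0=p(0)\neq0$, we may divide all parameters by $v_0$ and assume that $v_0=1$. Lemma~\ref{necessary} and \eqref{data} give
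\begin{equation}\label{ineq}
\re\bigl(\overline{\sigma_j}\,(\rho_j+\theta_j\nu)\bigr)\geq|\rho_j+\theta_j\nu|^2\geq0,\qquad j=1,\dots,J.
\end{equation}

By \eqref{theta}, the first four inequalities imply $\re(\eta+\ii^j\nu)\geq0$ for $j=1,\dots,4$. Hence $\re\eta\geq0$ and $|\nu|\leq2\re\eta$. The other two pairs in (L1) give $|\im\eta|\leq(1+2M)\re\eta$. Therefore
\begin{equation}\label{Delta}
|\eta|+|\theta_j\nu|\leq\Delta:=5M\re\eta\qquad\text{for all }j .
\end{equation}

We claim that $\Delta>0$. Otherwise $\eta=\nu=0$. In the case of $P_1$ this gives $p(\ii)=\gamma_1r_1(p)=0$, which is excluded. In the case of $P_2$ it gives $t_{K+1}=0$. Whenever $t_{k+1}=0$, adding the two inequalities \eqref{ineq} from (L5) gives $0\geq2|t_k|^2$. Thus $t_0=0$, contrary to $t_0=1/(6C)$.

Put $\xi_k=\re w_k$. From (L2), \eqref{ineq} and \eqref{Delta} we obtain
\begin{equation}\label{almostreal}
|\im w_k|\leq\Delta,\qquad|\xi_k|\leq\xi_0+\Delta,\qquad0\leq k\leq N.
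\end{equation}
In particular $\tau:=\xi_0+2\Delta$ is positive. Define $X\in\Real^l$ by $\hat X=\hat w/\tau$ and by $X_k=\xi_k/\tau$ for $2m<k\leq l$. Then $\hat X\in\Comp u$. For $1\leq j\leq m$ we have $\tau X_j=\xi_j-\im w_{m+j}$ and $\tau X_{m+j}=\xi_{m+j}+\im w_j$. Thus \eqref{almostreal} gives
\begin{equation}\label{start}
|\xi_k-\tau X_k|\leq\Delta,\qquad|X_k|\leq1,\qquad1\leq k\leq l .
\end{equation}

Next fix $k>l$, and put $\sigma=1+v_k$, $U=w_0+\ii w_{k''}/C$ and $W=w_{k'}+\ii w_k/C$. If $\sigma\neq0$, the four inequalities from (L3) give
$$
|\im(\overline\sigma U)|\leq\Delta|\sigma|,\qquad|\im(\overline\sigma W)|\leq\Delta|\sigma| .
$$
If $\sigma=0$, they force $\rho_j+\theta_j\nu=0$, and so $|U|,|W|\leq\Delta$. In both cases $U$ and $W$ lie within distance $\Delta$ of one real line through the origin. By \eqref{almostreal} and \eqref{start}, the numbers
$$
U'=\tau(1+\ii X_{k''}/C),\qquad W'=\xi_{k'}+\ii\xi_k/C
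$$
differ from $U$ and $W$, respectively, by at most $4\Delta$, and have modulus at most $2\tau$. They lie within $5\Delta$ of the same line. Rotating this line onto the real axis, we see that
$$
\frac\tau C\,|\xi_k-X_{k''}\xi_{k'}|=|\im(\overline{U'}W')|\leq5\Delta(|U'|+|W'|)\leq20\tau\Delta .
$$
Hence $|\xi_k-\tau X_k|\leq20C\Delta+|\xi_{k'}-\tau X_{k'}|$. Together with \eqref{start} and $|\xi_0-\tau|=2\Delta$, this gives by induction
$$
|\xi_k-\tau X_k|\leq20C(k+1)\Delta,\qquad0\leq k\leq N .
$$

Finally, (L4) gives $\sum_kc_k\xi_k\geq R\re\eta-\Delta$, and $R\re\eta=22C(N+1)\Gamma^2\Delta$. Therefore
$$
\tau F(X)\geq\bigl(22C(N+1)\Gamma^2-1-20C(N+1)\Gamma\bigr)\Delta>0 .
$$
Thus $F^\sharp(u)>0$, which proves the second assertions of \eqref{rb} and \eqref{rc}.
\end{proof}

\section{Universality and complexity of hyperstability}\label{sMain}

Both main theorems follow from Theorem~\ref{realisation} by a suitable choice of $F$. For $n\geq m$ we identify $\Proj^{m-1}$ with a subspace of $\Proj^{n-1}$ through $u\mapsto(u,0)$.

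\begin{theorem}\label{universal}
Let $D$ be a closed disc or a closed half-plane, and let $Z\subseteq\Proj^{m-1}$ be closed and semialgebraic. Then there is a square matrix polynomial $P(\lambda)$, of some size $n\geq m$ and some degree $d$, such that $T_dP$ is stable with respect to $D^d$ and
$$
\mathcal E(P,D)=Z .
$$
Conversely, if $D$ is a closed disc, then $\mathcal E(P,D)$ is closed and semialgebraic for every $P(\lambda)$.
\end{theorem}

\begin{proof}
The set $\Omega=\{u\in\Comp^m\setminus\{0\}:[u]\notin Z\}$ is an open semialgebraic subset of $\Real^{2m}$. By the finiteness theorem \cite[Theorem 2.7.2]{BCR} it is a finite union of finite intersections,
$$
\Omega=\bigcup_j\bigcap_k\{g_{jk}>0\},
$$
with real polynomials $g_{jk}$ in $X_1,\dots,X_{2m}$. Scale them so that $|g_{jk}|\leq1$ on $[-1,1]^{2m}$. With additional variables $z_j,z_{jk}\in[-1,1]$ put
$$
F=\sum_jz_j^2\Bigl(\prod_kz_{jk}^4-\sum_k(g_{jk}-z_{jk}^2)^2\Bigr).
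$$
Fix a point of $[-1,1]^{2m}$. If $g_{jk}>0$ for all $k$, then the choice $z_{jk}^2=g_{jk}$ makes the $j$-th bracket positive. If $g_{jk}\leq0$ for some $k$, then $(g_{jk}-z_{jk}^2)^2\geq z_{jk}^4$, and the $j$-th bracket is never positive. Thus $F$ can be made positive exactly when the point lies in $\Omega$. The set $\Omega$ omits $0$ and is invariant under multiplication by nonzero scalars. Hence $F^\sharp(u)>0$ if and only if $u\in\Omega$.

By Theorem~\ref{realisation}\eqref{ra} and \eqref{rb}, we have $\mathcal E(P_1,D')=Z$ whenever $\Disc\cup\{\ii\}\subseteq D'\subseteq\cDisc$. Choose $\varphi$ so that $\ii\in\varphi(D)$. By Lemma~\ref{moebius}, $P=P_1^\varphi$ has the required properties.

In the converse statement the set is semialgebraic by the Tarski--Seidenberg theorem. It is closed because, for compact $D$, a vector $y$ that serves $x$ in \eqref{HSC} also serves all nearby vectors.
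\end{proof}

\begin{example}\rm
Every finite simplicial complex is homeomorphic to a compact semialgebraic subset of some $\Real^k\subseteq\Proj^k$. It is therefore homeomorphic to $\mathcal E(P,\cDisc)$ for some $P(\lambda)$ with $\det P\equiv1$. In particular, hyperstability may fail in exactly one direction.
\end{example}

\begin{theorem}\label{complete}
Let $D$ be an open or closed disc or half-plane with rational parameters. Deciding whether a square matrix polynomial $P(\lambda)$ with coefficients in $\QI$ is hyperstable with respect to $D$ is $\AER$-complete.

The problem remains $\AER$-hard for polynomials such that $T_dP$, $d=\deg P$, is stable with respect to $\overline D^d$. In addition one may require that
\begin{enumerate}[\rm (i)]
\item $P(\lambda)$ is real and $\det P\equiv1$, if $D$ is the open or closed unit disc;
\item $P(\lambda)$ is real and monic with $-1$ as its only eigenvalue, if $D$ is the open or closed right half-plane.
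\end{enumerate}
\end{theorem}

\begin{proof}
A polynomial $p\in\Comp_d[\lambda]$ is stable with respect to $D$ if and only if $p=c\prod_{j=1}^k(\lambda-\mu_j)$ for some $0\leq k\leq d$, $c\neq0$ and $\mu_1,\dots,\mu_k\notin D$. This identity can be tested at $\lambda=0,\dots,d$, with auxiliary variables for the partial products. So stability of $y^*P(\lambda)x$ is expressed by an existential real formula of polynomial length. Hence the problem belongs to $\AER$.

For hardness, let $g(\alpha,\beta)$ be a nonzero instance from Theorem~\ref{quoted}\eqref{qSS}, and let $\Lambda\geq1$ be the sum of the moduli of its coefficients. Define the polynomial
$$
h(Y_0,\dots,Y_k,\beta)=Y_0^\kappa\,g(Y_1/Y_0,\dots,Y_k/Y_0,\beta).
$$
Take $m=k+1$, and substitute for $Y_0,\dots,Y_k$ the squared moduli of the coordinates of $\hat X$. With additional variables $b_1,\dots,b_k,z_0,\dots,z_k$ put
$$
F=z_0^2\,h(Y_0,\dots,Y_k,b_1^2,\dots,b_k^2)+\sum_{j=1}^kz_j^2\,(Y_j-Y_0).
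$$
This integer polynomial has bounded degree and is computable in polynomial time.

Suppose that $\mu(g)\leq0$. Choose $\alpha\in[0,1]^k$ with $g(\alpha,\beta)\leq0$ for all $\beta\in[0,1]^k$, and let $u=(1,\sqrt{\alpha_1},\dots,\sqrt{\alpha_k})$. If $\hat X=tu$, then $Y=|t|^2(1,\alpha)$, and every summand of $F$ is nonpositive on the cube. Thus $F^\sharp(u)\leq0$.

Suppose that $\mu(g)>0$, and put $\varepsilon=\mu(g)/(2\kappa\Lambda)$. We claim that $F^\sharp(u)\geq\varepsilon$ for all $u\neq0$. Choose $\hat X\in\Comp u$ with $\max_jY_j=1$. If $Y_0\leq1-\varepsilon$, then $Y_j=1$ for some $j\geq1$, and we take $z_j=1$ and the other $z$'s equal to zero. If $Y_0>1-\varepsilon$, choose $\beta\in[0,1]^k$ with $g(Y_1,\dots,Y_k,\beta)\geq\mu(g)$. Since $|\partial h/\partial Y_0|\leq\kappa\Lambda$ on $[0,1]^{2k+1}$, we get
$$
h(Y,\beta)\geq\mu(g)-\kappa\Lambda\varepsilon=\mu(g)/2\geq\varepsilon .
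$$
Now take $b_j=\sqrt{\beta_j}$, $z_0=1$ and the other $z$'s equal to zero. This proves the claim.

By Theorem~\ref{quoted}\eqref{qgap} we can compute a polynomially bounded $K$ such that $\varepsilon\geq2^{-2^K}$ whenever $\mu(g)>0$. Theorem~\ref{realisation} then produces in polynomial time a polynomial $P=P_2$ with $\det P\equiv1$, with $T_dP$ stable with respect to $\cDisc^d$, and such that
\begin{equation}\label{gap}
\begin{aligned}
\mu(g)>0\ &\Longrightarrow\ P\text{ is hyperstable with respect to }\cDisc,\\
\mu(g)\leq0\ &\Longrightarrow\ P\text{ is not hyperstable with respect to }\Disc .
\end{aligned}
\end{equation}

To make it real, write $P=P_{\re}+\ii P_{\im}$ with real matrix polynomials $P_{\re},P_{\im}$, and let $\overline P=P_{\re}-\ii P_{\im}$. The discs are symmetric about the real axis, so $\overline P$ has all the properties just listed. So has $\diag(P,\overline P)$, whose space at the vector $(x_1,x_2)$ is $L_P(x_1)+L_{\overline P}(x_2)$. These properties are preserved by constant similarity. We may therefore replace $P$ by the real polynomial
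$$
\begin{bmatrix}P_{\re}&-P_{\im}\\P_{\im}&P_{\re}\end{bmatrix}.
$$
This proves hardness for the unit disc, together with (i).

For general $D$ take $\varphi$ with coefficients in $\QI$. By \eqref{gap} and Lemma~\ref{moebius}, $P^\varphi$ has a stable polarization, and it is hyperstable with respect to $D$ if and only if $\mu(g)>0$. For (ii) take $\varphi=(\lambda-1)/(\lambda+1)$. Then $P(1)^{-1}P^\varphi(\lambda)$ is real and monic, and its determinant is a power of $\lambda+1$. The constant left factor does not change the spaces $L_{P^\varphi}(x)$.
\end{proof}

\begin{corollary}\label{collapse}
Let $D$ be as in Theorem~\ref{complete}. Suppose that a polynomial-time algorithm assigns to each $P(\lambda)$ a finite list of multivariate square matrix polynomials over $\QI$, so that $P(\lambda)$ is hyperstable with respect to $D$ exactly when at least one of them is stable with respect to the corresponding power of $D$. Then $\AER=\forall\Real$. The same holds with `all' in place of `at least one'.
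\end{corollary}

\begin{proof}
Stability of $Q(z_1,\dots,z_k)$ is the universal statement that $z\in D^k$ and $Q(z)x=0$ imply $x=0$. Finite disjunctions and conjunctions of universal sentences are universal. Thus hyperstability would belong to $\forall\Real$.
\end{proof}

\section{Criteria for hyperstability}\label{sCrit}

We finish by describing what criteria can still achieve. Let $\mathcal P_{n,d}$ be the space of $n\times n$ matrix polynomials of degree at most $d$. First we show that, when $n$ is large compared with $d$, stability of the polarization is a correct test for almost all polynomials.

\begin{theorem}\label{generic}
Let $d\geq1$ and $n\geq2d-2$. There is a complex algebraic set $\Sigma\subseteq\mathcal P_{n,d}$, of codimension at least $n-2d+3$, with the following property. For every open or closed disc or half-plane $D$, a polynomial $P\in\mathcal P_{n,d}\setminus\Sigma$ is hyperstable with respect to $D$ if and only if $T_dP$ is stable with respect to $D^d$.
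\end{theorem}

\begin{proof}
Let $\Sigma$ consist of those $P$ for which $\dim L_P(x)\leq d-1$ for some $x\neq0$. Outside $\Sigma$, stability of $T_dP$ implies hyperstability by Lemma~\ref{large}. The reverse implication holds for all $P$: by \cite[Theorem 6.2]{SW}, the polarization of a hyperstable polynomial is hyperstable, and hence stable, with respect to $D^d$.

The dimension of $L_P(x)$ is the rank of $[A_0x\ \cdots\ A_dx]$. Thus $\Sigma$ is the projection of the set of triples $(P,[x],W)$, where $W$ is a two-dimensional subspace of $\Comp^{d+1}$ and $\sum_jc_jA_jx=0$ for all $c\in W$. The pairs $([x],W)$ form a projective variety of dimension $(n-1)+2(d-1)$, and each pair imposes $2n$ independent linear conditions on $P$. Hence $\Sigma$ is algebraic, of codimension at least $2n-(n-1)-2(d-1)=n-2d+3$.
\end{proof}

By a \emph{determinantal criterion} on $\mathcal P_{n,d}$ we mean a condition of the form
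$$
\Phi_z(P)\text{ is invertible for all }z\in\Omega .
$$
Here $\Omega$ is an arbitrary set, and each $\Phi_z(P)$ is a square matrix whose entries are complex polynomials in the entries of $A_0,\dots,A_d$. No bound is imposed on sizes or degrees. Stability of $T_dP$ is such a criterion, and so is stability of each auxiliary polynomial in \cite[Theorems 5.2 and 5.3]{SW}. Those theorems use a disjunction of three criteria as a sufficient condition.

\begin{theorem}\label{nocriterion}
Let $D$ be a closed disc. There is a degree $d$ such that, for all sufficiently large $n$, hyperstability with respect to $D$ is not equivalent on $\mathcal P_{n,d}$ to any disjunction of fewer than $n-2d+3$ determinantal criteria.
\end{theorem}

\begin{proof}
Theorem~\ref{universal} with $Z\neq\emptyset$ gives a polynomial $P_*$ of some degree $d$ that is not hyperstable, although $T_dP_*$ is stable. Adding an identity block gives such an example in $\mathcal P_{n,d}$ for every larger $n$. We also assume that $n\geq2d-2$.

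Suppose that hyperstability is equivalent to a disjunction of $k$ criteria $\Phi^{(1)},\dots,\Phi^{(k)}$. All of them fail at $P_*$, so there are $z_1,\dots,z_k$ such that $P_*$ lies in the algebraic set
$$
V=\{P\in\mathcal P_{n,d}:\det\Phi^{(j)}_{z_j}(P)=0,\ j=1,\dots,k\}.
$$
Its local codimension at $P_*$ is at most $k$, and none of its members is hyperstable. As $D^d$ is compact, $T_dP$ is stable for all $P$ near $P_*$. By Theorem~\ref{generic}, $V$ is contained in $\Sigma$ near $P_*$. Hence $k\geq n-2d+3$.
\end{proof}

Lastly, the hardness in Theorem~\ref{complete} requires both the size and the degree to grow.

\begin{proposition}\label{fixed}
Let $D$ be an open or closed disc or half-plane with rational parameters. If either $n$ or $d$ is fixed, then hyperstability with respect to $D$ of $P\in\mathcal P_{n,d}$ with coefficients in $\QI$ can be decided in polynomial time.
\end{proposition}

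\begin{proof}
For fixed $n$, the sentence \eqref{HSC} has $4n+2$ real variables, and Theorem~\ref{quoted}\eqref{qfix} applies.

Let $d$ be fixed, and identify $\Comp_d[\lambda]$ with $\Comp^{d+1}$. For $W=[W_{jk}]_{j,k=0}^d$ put $B_j=\sum_kW_{jk}A_k$. Then $L_P(x)\subseteq\ker W$ if and only if $B_jx=0$ for all $j$. Every subspace of $\Comp^{d+1}$ is the kernel of some $W$. Hence $P$ is not hyperstable if and only if there is $W$ such that
$$
\det\sum_{j=0}^dB_j^*B_j=0\qquad\text{and}\qquad\ker W\text{ has no member stable with respect to }D .
$$
The second condition is a fixed formula, independent of $P$. The determinant is a polynomial of degree at most $2n$ in $2(d+1)^2$ real variables, and it is computed in polynomial time by interpolation. Theorem~\ref{quoted}\eqref{qfix} applies again.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACNT} A.~A. Ahmadi, A.~Chaudhry, I.~Narang, and Y.~Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.

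\bibitem{BHJ} P.~Basavaraju, S.~Hadimani, and S.~Jayaraman. Stability of quaternion matrix polynomials. arXiv:2407.16603, 2024.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{BDJ} M.~Bl\"aser, S.~Dutta, and G.~Jindal. Problems from optimization and computational algebra equivalent to Hilbert's Nullstellensatz. arXiv:2510.19704, 2025.

\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis. NP-hardness of some linear control design problems. \emph{SIAM J. Control Optim.}, 35:2118--2127, 1997.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Chin} T.~Chin. Real stability and log concavity are coNP-hard. arXiv:2405.00162, 2024.

\bibitem{DLNOW} J.~D'Costa, E.~Lefaucheux, E.~Neumann, J.~Ouaknine, and J.~Worrell. On the complexity of the escape problem for linear dynamical systems over compact semialgebraic sets. arXiv:2107.02060, 2021.

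\bibitem{DF} P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.}, 8:745--764, 1980.

\bibitem{JKM} P.~Jungeblut, L.~Kleist, and T.~Miltzow. The complexity of the Hausdorff distance. \emph{Discrete Comput. Geom.}, 71:177--213, 2024.

\bibitem{Liu} Z.~Liu. Computational complexity of static output feedback stabilization. arXiv:2610.00390, 2026.

\bibitem{Lof} J.~L\"ofberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.

\bibitem{Mnev} N.~E. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In \emph{Topology and Geometry, Rohlin Seminar}, Lecture Notes in Math. 1346, pages 527--543. Springer, 1988.

\bibitem{NPZ} N.~Nikolov, P.~Pflug, and W.~Zwonek. An example of a bounded $\mathbf C$-convex domain which is not biholomorphic to a convex domain. \emph{Math. Scand.}, 102:149--155, 2008.

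\bibitem{PSW} P.~Pikul, O.~J. Szyma\'nski, and M.~Wojtylak. The Sz\'asz inequality for matrix polynomials and functional calculus. arXiv:2406.08965, 2024.

\bibitem{RS} Q.~I. Rahman and G.~Schmeisser. \emph{Analytic Theory of Polynomials}. Oxford University Press, 2002.

\bibitem{SS} M.~Schaefer and D.~\v{S}tefankovi\v{c}. Beyond the existential theory of the reals. \emph{Theory Comput. Syst.}, 68:195--226, 2024. arXiv:2210.00571.

\bibitem{SW} O.~J. Szyma\'nski and M.~Wojtylak. Stability of matrix polynomials in one and several variables. \emph{Linear Algebra Appl.}, 670:42--67, 2023. Statement numbers refer to the arXiv preprint of 2022.

\end{thebibliography}

\end{document}
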